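\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Lb}{\mathcal L}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Second-order Laplace approximation for nonsmooth misspecified likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a finite-sample expansion of the log-marginal likelihood of a possibly misspecified model with $d$ parameters and $n$ independent and identically distributed observations. The log-likelihood need not be differentiable or concave. For $d\ge\log n$ the remainder is of order $d/\sqrt n+d^2/n$, where the bounds of Bhattacharya and Pati leave a gap of order $d$. The expansion contains a term of order up to $(d^3/n)^{1/2}$ that measures the roughness of the likelihood. For quantile regression we evaluate this term in closed form. There, the Laplace formula with population curvature has vanishing error only when $d^3/n\to0$, while the corrected formula has vanishing error whenever $d^2/n\to0$.
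\end{abstract}

\section{Introduction}
Let $Y_1,\ldots,Y_n$ be independent observations with a common law. Consider a working model of densities $p_\theta$, indexed by a convex set $\Theta\subseteq\mathbb R^d$ and jointly measurable in the parameter and the observation. The model need not contain the law of the data. With $\ell(\theta)=\sum_{i=1}^n\log p_\theta(Y_i)$ and a prior density $\pi$, the marginal likelihood and the posterior distribution are
\begin{equation}\label{eq:Z}
\Z=\int_\Theta e^{\ell(\theta)}\pi(\theta)\,d\theta,\qquad \gamma(B)=\frac1\Z\int_Be^{\ell(\theta)}\pi(\theta)\,d\theta .
\end{equation}
Bayes factors are ratios of such integrals, so an additive error in $\log\Z$ becomes a multiplicative error in the posterior odds of two models.

The standard approximation to $\Z$ is Laplace's method \citep{TK86}, which also underlies the criterion of \citet{Sch78}. \citet{BP20} proved a finite-sample version that allows misspecification and growing dimension. Their argument never differentiates the sample log-likelihood, since curvature enters only through a matrix $H$ attached to the expected log-likelihood. Their main theorem places $\log\Z$, with high probability, between two bounds with leading term $\ell(\theta^*)-\log|H|/2$, where $\theta^*$ is the pseudo-true parameter. The bounds are a multiple of $d$ apart.

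Much more is known for smooth likelihoods. Dimension-dependent error bounds appear in \citet{BDT15} and \citet{TR25}. \citet{Kat24} established the Laplace expansion when $d^2/n\to0$ and showed that this condition cannot be relaxed in general. \citet{KK26} went further by expanding the logarithm of the integral, with remainder $d^{L+1}/n^L$ under a Taylor expansion of order $2L+2$. These formulas are built from derivatives at the mode. They do not apply to piecewise linear log-likelihoods, such as that of Bayesian quantile regression \citep{YM01}.

Without smoothness, the usual approach compares $\ell$ with a quadratic uniformly over a neighborhood of $\theta^*$; see \citet{CH03} for fixed dimension, and \citet{BC09} and \citet{Spo12} for growing dimension. Recently, \citet{NS26} proved that the Laplace formula with population curvature has vanishing error in misspecified quantile regression. They assume local asymptotic normality with a tight score, and so in effect a fixed dimension. We know of no expansion for nonsmooth likelihoods that remains accurate in dimensions where the quadratic approximation has failed.

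This article provides one. We show that $\log\Z$ equals the evidence lower bound of an explicit Gaussian distribution plus an explicit constant, up to an error of order $d/\sqrt n+d^2/n$ when $\log n\le d\le cn$. The range $d^2/n\to0$ of the smooth Laplace approximation is thus recovered with no derivatives of the sample log-likelihood. We also determine the bias of the uncorrected Laplace formula to within $O(d^2/n)$. In quantile regression this bias has exact order $(d^3/n)^{1/2}$, so a correction is needed as soon as $d$ reaches $n^{1/3}$. Our conditions on the likelihood involve a few parameter values at a time, and no supremum of an empirical process. Unlike \citet{BP20}, we do require independent and identically distributed data.

The proof introduces the observations one at a time, as in the cavity method for spin glasses \citep{Tal11}; see \citet{BCPS21} for the use of spin glass methods in misspecified regression with Gaussian design. Each observation not yet introduced is represented by a compensating term, a device modeled on the interpolation of \citet{Gue01}. Correcting a variational bound by a second cumulant was proposed, as a computational method, by \citet{BL99}. The work here lies in controlling the remainder when the center of the Gaussian and the rough part of the likelihood depend on the same data.

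\section{Main result}\label{sec:main}
The symbols $\Pb$ and $\E$ refer to the true distribution of the data. Let $\theta^*$ maximize $\E\ell(\theta)$, and put $\ell(\theta,\theta^*)=\ell(\theta)-\ell(\theta^*)$. Fix a positive definite matrix $H$, and a function $\dot\ell$ with values in $\mathbb R^d$ and $\E\dot\ell(Y_1)=0$. Usually $H=-\nabla^2\E\ell(\theta^*)$ and $\dot\ell$ is the score at $\theta^*$, defined almost everywhere. We use the local coordinate $u$ given by $\theta_u=\theta^*+H^{-1/2}u$, and set
\begin{equation}\label{eq:dec}
\ell_i(u)=\log\frac{p_{\theta_u}(Y_i)}{p_{\theta^*}(Y_i)},\quad s_i=H^{-1/2}\dot\ell(Y_i),\quad r_i(u)=\ell_i(u)-\E\ell_i(u)-s_i'u,\quad S=\sum_{i=1}^ns_i .
\end{equation}
Let $D=\max(d,\log n)$, let $\B=\{u:\|u\|^2\le RD\}$ for a constant $R$, and suppose that $B^*=\{\theta_u:u\in\B\}$ lies in $\Theta$. The assumptions involve a constant $A\ge1$ and a number $\ep$ with
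\[
(D/n)^{1/2}\le\ep\le1 .
\]
They also involve two families of nonnegative random variables,
\[
\mathcal D=\Big\{\frac{\sqrt n\,|r_1(u)-r_1(v)|}{\|u-v\|}:u\ne v\in\B\Big\},\qquad
\mathcal W=\mathcal D\cup\big\{\sqrt n\,|s_1'a|:\|a\|=1\big\}.
\]

\begin{assumption}[Expected likelihood ratio]\label{a:det}
The function $u\mapsto\E\ell(\theta_u,\theta^*)+\|u\|^2/2$ is $\ep\sqrt D$-Lipschitz on $\B$.
\end{assumption}
\begin{assumption}[Increments of the likelihood ratio]\label{a:sto}
For all $W\in\mathcal W$ and $\Delta\in\mathcal D$, we have $\E e^{W/A}\le2$ and $\E(\Delta e^{W/A})\le A\ep$.
\end{assumption}
\begin{assumption}[Prior]\label{a:pri}
The function $u\mapsto\log\pi(\theta_u)$ is $\ep\sqrt D$-Lipschitz on $\B$.
\end{assumption}
\begin{assumption}[Posterior concentration]\label{a:con}
For some $\eta,\delta\in[0,1)$, the event $\gamma(B^*)\ge1-\eta$ has probability at least $1-\delta$.
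\end{assumption}

Assumption \ref{a:det} concerns only the expected log-likelihood, which is often smooth when $\ell$ is not. It holds with $\ep$ of order $(D/n)^{1/2}$ if the Hessian of $\E\ell/n$ is Lipschitz and uniformly nonsingular.

The first half of Assumption \ref{a:sto} asks for sub-exponential difference quotients. The second asks that those of the remainder $r_1$ be small on average. This can happen in two ways. For a smooth likelihood, $\Delta$ is typically of size $\ep$. For a likelihood with kinks, $\Delta$ is of size one on an event of probability about $\ep$, namely when a kink lies near the parameter values in question. In \S\ref{sec:ver} both cases give $\ep\asymp(D/n)^{1/2}$.

Assumption \ref{a:pri} admits products of Laplace or Student densities, with no restriction on the size of $\theta^*$. Assumption \ref{a:con} is taken from \citet{BP20}, and as in their work it is used only for upper bounds. General sufficient conditions are given by \citet{KV06}. We show in Appendix \ref{app:con} that it follows from the other assumptions when $\ell$ is concave and the prior satisfies a mild growth bound.

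We now define the two approximations. The first is the Laplace formula with population curvature,
\begin{equation}\label{eq:Lam}
\Lambda=\ell(\theta^*)+\frac{\|S\|^2}2-\frac{\log|H|}2+\frac d2\log(2\pi)+\log\pi(\theta^*).
\end{equation}
For $w\in\mathbb R^d$, let $q_w$ be the distribution $\mathcal N_d(w,I_d)$ conditioned on $\B$. Let $\bar q$ be the density of $\theta_u$ when $u\sim q_S$, that is, the density of $\mathcal N_d(\theta^*+H^{-1/2}S,H^{-1})$ conditioned on $B^*$. The second approximation is its evidence lower bound,
\begin{equation}\label{eq:elbo}
\Lb=\int_{B^*}\{\ell(\theta)+\log\pi(\theta)-\log\bar q(\theta)\}\,\bar q(\theta)\,d\theta .
\end{equation}
The corrections are averages of the nonrandom functions
\begin{align*}
m(u)&=\E\ell(\theta_u,\theta^*)+\|u\|^2/2+\log\{\pi(\theta_u)/\pi(\theta^*)\},\\
\Gamma_0(u,v)&=n\var\{r_1(u)-r_1(v)\},\\
\Gamma_1(u,v)&=n\var\{\ell_1(u)-\ell_1(v)\}-n\var\{s_1'(u-v)\}.
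\end{align*}
Given the data, draw $u_1,u_2$ independently from $q_S$. Taking expectations over both the data and the draws, put
\begin{equation}\label{eq:Kb}
K=\tfrac14\E\Gamma_0(u_1,u_2),\qquad b=\E m(u_1)+\tfrac14\E\Gamma_1(u_1,u_2).
\end{equation}

\begin{theorem}\label{thm:main}
There is $R_0$ depending only on $A$, and for each $R\ge R_0$ there are $c,C>0$ depending only on $(A,R)$, with the following property. Suppose $D\le cn$ and Assumptions \ref{a:det}--\ref{a:pri} hold, and let $\Z^*=\int_{B^*}e^{\ell(\theta)}\pi(\theta)d\theta$. Then $K+|b|\le C\ep D$, and
\begin{gather}
\E\,\big|\log\Z^*-\Lb-K\big|\le C(\ep\sqrt D+\ep^2D),\label{eq:m1}\\
\big|\E(\log\Z^*-\Lambda)-b\big|\le C\ep^2D,\qquad\var(\log\Z^*-\Lambda)\le C\ep D.\label{eq:m2}
\end{gather}
If Assumption \ref{a:con} also holds, then for every $\tilde\delta\in(0,1)$, with probability at least $1-\delta-\tilde\delta$,
\begin{align}
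|\log\Z-\Lb-K|&\le\frac C{\tilde\delta}\,(\ep\sqrt D+\ep^2D)+\log\frac1{1-\eta},\label{eq:p1}\\
|\log\Z-\Lambda-b|&\le\frac C{\tilde\delta}\,(\sqrt{\ep D}+\ep^2D)+\log\frac1{1-\eta}.\label{eq:p2}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:main}. To read the result, take $\ep\asymp(d/n)^{1/2}$, $d\ge\log n$ and $\eta$ negligible. The errors in probability are then as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Approximation & Error bound & Bound vanishes when\\
\hline
\citet{BP20} & $d$ & never\\
$\Lambda$ & $(d^3/n)^{1/4}+(d^3/n)^{1/2}$ & $d^3/n\to0$\\
$\Lambda+b$ & $(d^3/n)^{1/4}+d^2/n$ & $d^3/n\to0$\\
$\Lb+K$ & $(d^2/n)^{1/2}+d^2/n$ & $d^2/n\to0$\\
\hline
\end{tabular}
\end{center}
The condition $d^3/n\to0$ is the one under which \citet{Spo13} obtains the Wilks and Bernstein--von Mises theorems for twice differentiable likelihoods. Since $\log\Z-\Lb$ is the Kullback--Leibler divergence $\KL(\bar q\,\|\,\gamma)$, the bound \eqref{eq:p1} says that this divergence is nearly nonrandom and identifies its value. It does not require the divergence to be small.

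The term $\ep^2D$ in \eqref{eq:m1} cannot be reduced under our assumptions. Take the model $\mathcal N_d(\theta,I_d)$ with standard normal data and $H=nI_d$, so that $r_i=0$ and $K=0$. Let $\log\pi(\theta_u)$ be affine on $\B$ with gradient of length $\ep\sqrt D$. For large $R$ the truncation to $\B$ is negligible, and completing the square gives $\log\Z^*-\Lb=\ep^2D/2+o_{\Pb}(1)$. So \eqref{eq:m1} has the right order whenever $\ep^2D\ge1$.

Like the bounds of \citet{BP20}, our formulas contain population quantities, so they are tools for analysis and not estimators. For likelihoods with many derivatives, the expansions of \citet{KK26} remain more precise.

\section{Verification of assumptions}\label{sec:ver}
We treat regression with random design. Let $Y_i=(x_i,y_i)$ with $x_i\in\mathbb R^d$, let $\Theta=\mathbb R^d$, and let $\log p_\theta(y\mid x)=-\chi(y,x'\theta)$ up to a term free of $\theta$. The loss $\chi$ is absolutely continuous in its second argument, so that
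\[
\chi(y,x'\theta^*+t)-\chi(y,x'\theta^*)=\int_0^tg_z\,dz
\]
for some $g_z=g_z(x,y)$. We assume that for a constant $M\ge2$, almost surely and for all $t$,
\begin{enumerate}
\item[(R1)] $\E\exp\{(a'x)^2/M^2\}\le2$ for every unit vector $a$;
\item[(R2)] $\E(e^{g_0^2/M^2}\mid x)\le2$, \ $|g_t-g_0|\le M(1+|t|)$, and $\E(|g_t-g_0|e^{g_0^2/M^2}\mid x)\le M|t|$;
\item[(R3)] $t\mapsto\E(g_t\mid x)$ has an $M$-Lipschitz derivative $f_x(t)$, and the eigenvalues of $J=\E\{f_x(0)xx'\}$ are at least $1/M$;
\item[(R4)] $\log\pi$ is $M\sqrt d$-Lipschitz on $\mathbb R^d$.
\end{enumerate}
Given (R1) and the bound on $J$, conditions (R2) and (R3) hold for least squares with conditionally sub-Gaussian residuals, for logistic regression and for the nonconvex Student loss. They also hold for the Huber and check losses when the response has a bounded Lipschitz conditional density. No true regression parameter is assumed to exist. The pseudo-true parameter satisfies $\E(g_0x)=0$, and we take $H=nJ$ and $\dot\ell=-g_0x$. In this section $C$ depends only on $M$, and $RD\le n$.

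\subsection{Verification of Assumptions \ref{a:det} and \ref{a:sto}}
Put $\bar x=J^{-1/2}x$ and $t_u=\bar x'u/\sqrt n$. Then
\begin{equation}\label{eq:knight}
\ell_1(u)-s_1'u=-\int_0^{t_u}(g_t-g_0)\,dt ,
\end{equation}
which for the check loss is the identity of \citet{Kni98}. The function in Assumption \ref{a:det} equals $-n\E\int_0^{t_u}\{\E(g_t-g_0\mid x)-f_x(0)t\}dt$. By (R1) and (R3), its derivative along a unit vector $a$ has absolute value at most $M\sqrt n\,\E(|\bar x'a|t_u^2)\le CRD/\sqrt n$ on $\B$. So Assumption \ref{a:det} holds if $\ep\ge CR(D/n)^{1/2}$.

By \eqref{eq:knight}, every $\Delta\in\mathcal D$ is at most an average of variables $U+\E U$, where $U=|\bar x'a|\,|g_{t_u}-g_0|$, $\|a\|=1$, and $u$ runs over a segment in $\B$. Since $\|u\|\le\sqrt n$, (R2) shows that every $W\in\mathcal W$ is at most $C(1+g_0^2+Q)$, where $Q$ is an average of variables $(a'x)^2$ with $\|a\|=1$. The variable $\exp\{1+g_0^2/M^2+Q/(2M^2)\}$ has mean at most $4e$. For $A$ large in terms of $M$, its power $1/4$ dominates $e^{W/A}$. Hence $\E e^{W/A}\le(4e)^{1/4}\le2$. Conditioning on $x$ and using (R2) once more,
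\[
\E(Ue^{W/A})\le eM\,\E\big\{|\bar x'a|\,|t_u|\,e^{Q/(2M^2)}\big\}\le C(RD/n)^{1/2}.
\]
Thus Assumptions \ref{a:det} and \ref{a:sto} hold with $A$ depending only on $M$ and $\ep=CR(D/n)^{1/2}$, once $D/n$ is small enough that $\ep\le1$.

\subsection{Verification of Assumptions \ref{a:pri} and \ref{a:con}}
By (R3) and (R4), $\log\pi(\theta_u)$ has Lipschitz constant at most $M^{3/2}(d/n)^{1/2}$ on all of $\mathbb R^d$. This gives Assumption \ref{a:pri} and the growth condition of Theorem \ref{thm:con} in Appendix \ref{app:con}. If the loss is convex, that theorem gives Assumption \ref{a:con} with $\eta=\delta=1/n$. Hence for every convex loss satisfying (R1)--(R4), all conclusions of Theorem \ref{thm:main} hold with $\ep\asymp(D/n)^{1/2}$ and with constants depending only on $M$. For a nonconvex loss, \eqref{eq:m1} and \eqref{eq:m2} still hold, and Assumption \ref{a:con} must be checked separately.

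\subsection{The corrections in quantile regression}
Fix $\tau\in(0,1)$, let $\chi_\tau(z)=z(\tau-1_{z<0})$, and take $p_\theta(y\mid x)=\tau(1-\tau)\exp\{-\chi_\tau(y-x'\theta)\}$. Then $g_t=1_{y-x'\theta^*\le t}-\tau$, and $f_x$ is the conditional density of $y-x'\theta^*$. The true conditional quantile need not be linear in $x$. Define
\[
V=n\E(g_0^2xx'),\qquad\sigma_x^2=x'H^{-1}x,\qquad\varsigma_x^2=x'H^{-1}VH^{-1}x,\qquad\tilde\theta=\theta^*+H^{-1/2}S .
\]
Let $\bar\chi(z,\sigma)=z\{\tau-\Phi(-z/\sigma)\}+\sigma\phi(z/\sigma)$ be the convolution of $\chi_\tau$ with $\mathcal N(0,\sigma^2)$, where $\Phi$ and $\phi$ are the standard normal distribution and density functions, and $\bar\chi(z,0)=\chi_\tau(z)$. The explicit versions of $\Lb$, $b$ and $K$ are
\begin{gather*}
\Lb_0=n\log\{\tau(1-\tau)\}-\sum_{i=1}^n\bar\chi(y_i-x_i'\tilde\theta,\sigma_{x_i})-\frac{\log|H|}2+\frac d2\log(2\pi e)+\log\pi(\theta^*),\\
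b_0=-\frac n{3\sqrt\pi}\,\E\{f_x(0)\sigma_x^3\},\qquad
K_0=b_0+\frac n{\sqrt{2\pi}}\,\E\big\{f_x(0)\,\sigma_x^2(\sigma_x^2+\varsigma_x^2)^{1/2}\big\}.
\end{gather*}

\begin{theorem}\label{thm:qr}
Assume (R1), (R3) and (R4), and that $f_x$ and its first two derivatives are bounded by $M$. There are $c,C>0$ depending only on $M$ such that, for $D\le cn$ and $\tilde\delta\in(0,1)$, with probability at least $1-\tilde\delta-1/n$,
\[
|\log\Z-\Lb_0-K_0|\le\frac C{\tilde\delta}\Big(\frac D{\sqrt n}+\frac{D^2}n\Big),\qquad
|\log\Z-\Lambda-b_0|\le\frac C{\tilde\delta}\Big\{\Big(\frac{D^3}n\Big)^{1/4}+\frac{D^2}n\Big\}.
\]
Moreover, $c(d^3/n)^{1/2}\le-b_0\le K_0\le C(d^3/n)^{1/2}$.
\end{theorem}

\begin{corollary}\label{cor:qr}
In Theorem \ref{thm:qr}, let $n\to\infty$ with $M$ fixed and $d/n\to0$. All limits below are in probability.
\begin{enumerate}
\item[(i)] $\log\Z-\Lambda\to0$ if and only if $d^3/n\to0$.
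\item[(ii)] If $d^3/n\to\infty$, then $(\log\Z-\Lambda)/b_0\to1$ and $(\log\Z-\Lb_0)/K_0\to1$.
\item[(iii)] If $d^2/n\to0$, then $\log\Z-\Lb_0-K_0\to0$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix \ref{app:qr}. For $n^{1/3}\ll d\ll n^{1/2}$, the Laplace formula overestimates $\Z$ by a diverging factor and the Gaussian lower bound underestimates it by a diverging factor, yet $\Z/e^{\Lb_0+K_0}\to1$. The correction $K_0$ involves the sandwich covariance $H^{-1}VH^{-1}$, which plays no part at the precision of \citet{BP20}.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Throughout, $h=(D/n)^{1/2}\le\ep$ and $\varrho=(RD)^{1/2}$. Constants $C$ depend only on $(A,R)$. The constant $c$ is chosen last, so that $h$ is as small as required.

\subsection{Preliminaries}
For a probability measure $\nu$ on $\B$, write $\nu(f)=\int f\,d\nu$, and let $\nu^T$ have density $e^T/\nu(e^T)$ with respect to $\nu$. Let $\omega$ denote the Wasserstein distance of order one. Each $q_w$ is a Gaussian measure with identity covariance conditioned on a convex set. It therefore satisfies the Poincar\'e and Gaussian concentration inequalities with constant one \citep{BL76,BL00}: for $L$-Lipschitz $f$,
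\begin{equation}\label{eq:gauss}
\var_{q_w}(f)\le q_w(\|\nabla f\|^2)\le L^2,\qquad0\le\log q_w(e^f)-q_w(f)\le L^2/2 .
\end{equation}
It follows that
\begin{equation}\label{eq:transport}
\omega^2(\nu,q_w)\le2\KL(\nu\,\|\,q_w),\qquad\omega(q_z,q_w)\le\|z-w\| .
\end{equation}
The first bound follows from \eqref{eq:gauss}, the variational formula for entropy and Kantorovich duality. The second holds because the derivative of $q_w(f)$ along a unit vector $a$ is $\cov_{q_w}(f,a'u)$, which is at most $L$ in absolute value.

Let $\alpha(w)$ be the mass that $\mathcal N_d(w,I_d)$ gives to $\B$, and put $G_n=m+\sum_{i=1}^nr_i$. Substituting \eqref{eq:dec} and completing the square,
\begin{equation}\label{eq:exact}
\log\Z^*=\Lambda+\log\alpha(S)+\log q_S(e^{G_n}),\qquad\Lb=\Lambda+\log\alpha(S)+q_S(G_n).
\end{equation}

\medskip\noindent\textbf{Orders of magnitude for one observation.}
We repeatedly single out one observation and drop its index, writing $s$, $r$ and $X(u)=s'u$. A quantity is called \emph{fixed} if it depends only on the other observations, and $\E_\circ$ is the expectation over the singled-out observation. The families $\mathcal D$ and $\mathcal W$ now refer to that observation. For a fixed $a\ge0$, we write
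\begin{align*}
U=O_1(a)\quad&\text{if}\quad|U|\le Ca\int(1+W_t)^Ce^{ChW_t}\,\mu(dt),\\
U=O_\ep(a)\quad&\text{if}\quad|U|\le Ca\int(\ep+\Delta_t)(1+W_t)^Ce^{ChW_t}\,\mu(dt),
\end{align*}
where $\mu$ is a fixed probability measure indexing variables $W_t\in\mathcal W$ and $\Delta_t\in\mathcal D$. Both notions are preserved by sums and by integration against fixed measures, with $a$ summed or integrated accordingly. From $2xy\le x^2+y^2$ and $\mathcal D\subseteq\mathcal W$ we get the rules
\[
O_1(a)O_1(a')=O_1(aa'),\quad O_\ep(a)O_1(a')=O_\ep(aa'),\quad O_\ep(a)=O_1(a),\quad O_1(\ep a)=O_\ep(a),
\]
each read from left to right. The rules are applied a bounded number of times for each observation, so we may take $h$ small enough that $Ch\le1/(2A)$ for every constant that occurs. Assumption \ref{a:sto} then gives
\begin{equation}\label{eq:EO}
\E_\circ|O_1(a)|\le Ca,\qquad\E_\circ|O_\ep(a)|\le C\ep a .
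\end{equation}
For a function on $\B$, these symbols mean that the bound holds at each $u$ with the same $C$, while $\mu$ may vary with $u$. A random function $T$ is \emph{admissible} if $|T(u)|\le Ch\{1+\int W_t\,\mu_u(dt)\}$ for each $u\in\B$, with $\mu_u$ a fixed probability measure.

Since $r(0)=0$, both $X$ and $r$ are admissible, with $X=O_1(h)$ and $r=O_\ep(h)$. Summing over coordinates gives $\|s\|^2=O_1(h^2)$. If $\nu$ and $q$ are fixed, integration against an optimal coupling gives
\begin{equation}\label{eq:couple}
(\nu-q)(X)=O_1\{\omega(\nu,q)/\sqrt n\},\qquad(\nu-q)(r)=O_\ep\{\omega(\nu,q)/\sqrt n\}.
\end{equation}
The three lemmas of this subsection are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be fixed, let $T$ be admissible, and let $f=O_\bullet(a)$, where $\bullet$ is $1$ or $\ep$. Then
\[
\nu^T(f)=\nu(f)+O_\bullet(ah)=\nu(f)+\cov_\nu(f,T)+O_\bullet(ah^2).
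\]
If $f$ is also admissible, then
\[
\log\frac{\nu(e^{T+f})}{\nu(e^T)}=\nu(f)+O_\bullet(ah)=\nu(f)+\cov_\nu(f,T)+\tfrac12\var_\nu(f)+O_\bullet(ah^2).
\]
\end{lemma}

One observation moves the center $S$ by about $h$. The next lemma shows that its effect on the mean of a fixed function is only of order $n^{-1/2}$.

\begin{lemma}\label{lem:shift}
Let $w$, $f$ and $L$ be fixed, with $\var_{q_w}(f)\le L^2$. Then $(q_{w+s}-q_w)(f)=O_1(L/\sqrt n)$. Moreover, for some fixed probability measure $\mu$,
\[
|(q_{w+s}-q_w)(f)|\le\frac{4L}{\sqrt n}\int W_t\,\mu(dt)\quad\text{on the event }\|s\|\le1 .
\]
\end{lemma}

\noindent\textbf{Two covariance kernels.} Define the symmetric nonrandom kernels
\[
k_0(u,v)=\E\{r(u)r(v)\},\qquad k_1(u,v)=k_0(u,v)+\E\{r(u)X(v)+X(u)r(v)\}.
\]
They vanish when either argument is zero. By Assumption \ref{a:sto},
\begin{equation}\label{eq:mixed}
|k_j(u,v)-k_j(\tilde u,v)-k_j(u,\tilde v)+k_j(\tilde u,\tilde v)|\le\frac{C\ep}n\,\|u-\tilde u\|\,\|v-\tilde v\| .
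\end{equation}
Hence $nk_j$ is $C\ep\sqrt D$-Lipschitz in each argument and bounded by $C\ep D$. Put
\[
\Psi_j(\nu)=\tfrac12\int k_j(u,u)\,\nu(du)-\tfrac12\,\nu^{\otimes2}(k_j),\qquad
\psi_{j,z}(u)=\tfrac12k_j(u,u)-\int k_j(u,v)\,q_z(dv).
\]
The function $n\psi_{j,z}$ is $C\ep\sqrt D$-Lipschitz and bounded by $C\ep D$, uniformly in $z$. The same is true of $m$, by Assumptions \ref{a:det} and \ref{a:pri}. For fixed $\nu$,
\begin{equation}\label{eq:Psi}
\Psi_0(\nu)=\tfrac12\E_\circ\var_\nu(r),\qquad\Psi_1(\nu)=\Psi_0(\nu)+\E_\circ\cov_\nu(r,X).
\end{equation}
Since $\Gamma_j(u,v)=n\{k_j(u,u)-2k_j(u,v)+k_j(v,v)\}$, we have
\begin{equation}\label{eq:Kb2}
K=n\E\Psi_0(q_S),\qquad b=\E q_S(m)+n\E\Psi_1(q_S).
\end{equation}
In particular $K+|b|\le C\ep D$. Expanding the quadratic functional $\Psi_j$ gives
\[
\Psi_j(\nu)-\Psi_j(q_w)-(\nu-q_w)(\psi_{j,z})=\{(\nu-q_w)\otimes(q_z-q_w)\}(k_j)-\tfrac12(\nu-q_w)^{\otimes2}(k_j).
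\]
Integrating \eqref{eq:mixed} against optimal couplings and using \eqref{eq:transport}, we get, for all $\nu$, $w$ and $z$,
\begin{equation}\label{eq:quad}
|\Psi_j(\nu)-\Psi_j(q_w)-(\nu-q_w)(\psi_{j,z})|\le\frac{C\ep}n\{\omega^2(\nu,q_w)+\|z-w\|^2\}.
\end{equation}

\noindent\textbf{First-order estimates.} Put $s_i^\circ=s_i1_{\|s_i\|\le1}$ and $S^\circ=\sum_{i=1}^ns_i^\circ$. For an index set $\mathcal I$, let $S_{\mathcal I}$, $S^\circ_{\mathcal I}$ and $r_{\mathcal I}$ be the sums of $s_i$, $s_i^\circ$ and $r_i$ over $\mathcal I$.

\begin{lemma}\label{lem:first}
Let $\mathcal I\subseteq\mathcal J\subseteq\{1,\ldots,n\}$ and $q=q_{S_{\mathcal J}}$.
\begin{enumerate}
\item[(a)] $\E\|S_{\mathcal J}-S_{\mathcal J}^\circ\|^2\le C\ep D$.
\item[(b)] If $G$ is a random function with $\sup_\B|G-r_{\mathcal I}|\le C'\ep D$, then $\E\omega^2(q^G,q)\le C(1+C')\ep D$.
\item[(c)] $\E\var_q(r_{\mathcal I})\le C\ep D$.
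\item[(d)] For $j=0,1$ and every $k$, the variable $n\Psi_j(q_{S-s_k})-n\E\Psi_j(q_S)$ has $L^2$ norm at most $C\ep\sqrt D$, and its mean is at most $C\ep^2$ in absolute value.
\end{enumerate}
\end{lemma}

\subsection{Treatment of the evidence lower bound}
For $0\le k\le n$, define
\[
G_k=m+\sum_{i\le k}r_i+(n-k)\psi_{1,S^\circ},\qquad F_k=\log q_S(e^{G_k})-q_S(G_k).
\]
By \eqref{eq:exact}, $F_n=\log\Z^*-\Lb$. Since $G_0$ is $C\ep\sqrt D$-Lipschitz, \eqref{eq:gauss} gives $0\le F_0\le C\ep^2D$. We study the increments $I_k=F_k-F_{k-1}-K/n$. The term $\psi_{1,S^\circ}$ is there to cancel the part of their conditional mean that is linear in the current measure.

Single out $Y_k$. The following objects are fixed:
\begin{gather*}
w=S-s_k,\qquad z=S^\circ-s_k^\circ,\qquad G=m+\sum_{i<k}r_i+(n-k)\psi_{1,z},\\
q=q_w,\qquad\nu=q^G,\qquad F^-=\log q(e^G)-q(G),\qquad
a=\frac{\omega(\nu,q)+\{\var_q(G)\}^{1/2}}{\sqrt n}+\ep h .
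\end{gather*}
Lemma \ref{lem:first}(a)--(c) and \eqref{eq:gauss} give
\begin{equation}\label{eq:apriori}
\E\{\omega^2(\nu,q)+\|z-w\|^2\}\le C\ep D,\qquad\E a^2\le C\ep D/n .
\end{equation}
Write $\psi=\psi_{1,S^\circ}$ and $T=(n-k)(\psi-\psi_{1,z})$. Then
\[
q_S=q^X,\qquad G_k=G+T+r,\qquad G_{k-1}=G+T+\psi .
\]
If $\|s\|>1$, then $\psi=\psi_{1,z}$. Otherwise $S^\circ=z+s$, and we may apply the second part of Lemma \ref{lem:shift} at $z$ with $f=nk_1(u,\cdot)$ and $L=C\ep\sqrt D$. In both cases,
\[
n|\psi(u)-\psi_{1,z}(u)|\le C\ep h\int W_t\,\mu_u(dt).
\]
So $T$ is admissible, $T=O_1(\ep h)$, and $\psi-\psi_{1,z}=O_\ep(h^3)$, the last because $1/n\le h^2$. Also $|\psi|\le C\ep h^2$, so $\psi$ is admissible and $\psi=O_\ep(h^2)$.

\medskip\noindent\textbf{The increment.} We have the identity
\[
F_k-F_{k-1}=\log\frac{\nu(e^{X+T+r})}{\nu(e^{X+T})}-\log\frac{\nu(e^{X+T+\psi})}{\nu(e^{X+T})}-q^X(r)+q^X(\psi).
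\]
Apply Lemma \ref{lem:tilt}, using the longer expansions for the terms in $r$ and the shorter ones for the terms in $\psi$. Since $\cov_\nu(r,T)=O_\ep(\ep h^2)$ and $h^3\le\ep h^2$,
\begin{equation}\label{eq:inc}
\begin{split}
I_k={}&(\nu-q)(r)+\cov_\nu(r,X)+\tfrac12\var_\nu(r)-\cov_q(r,X)\\
&-(\nu-q)(\psi_{1,z})-K/n+O_\ep(\ep h^2).
\end{split}
\end{equation}
The first term has mean zero under $\E_\circ$. By \eqref{eq:Psi} and \eqref{eq:EO}, $\E_\circ I_k$ is within $C\ep^2h^2$ of
\[
\{\Psi_1(\nu)-\Psi_1(q)-(\nu-q)(\psi_{1,z})\}+\{\Psi_0(q)-K/n\}.
\]
By \eqref{eq:quad} and \eqref{eq:apriori}, the first bracket has expected absolute value at most $C\ep^2D/n$. Lemma \ref{lem:first}(d) controls the second. Therefore
\begin{equation}\label{eq:drift}
\E|\E_\circ I_k|\le C(\ep\sqrt D+\ep^2D)/n,\qquad|\E I_k|\le C\ep^2D/n .
\end{equation}
All terms of \eqref{eq:inc} after the first are $O_\ep(h^2)$. With \eqref{eq:couple}, this also gives $I_k=O_\ep(a)$.

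\medskip\noindent\textbf{The dependence of $F_{k-1}$ on $Y_k$.} We have
\[
F_{k-1}-F^-=\log\nu(e^{X+T+\psi})-\log q(e^X)-q^X(T+\psi)-(q^X-q)(G).
\]
By Lemma \ref{lem:tilt}, the first three terms sum to $(\nu-q)(X)+O_1(\ep h)$. Using \eqref{eq:couple} for this, and the first part of Lemma \ref{lem:shift} for the fourth term, we get $F_{k-1}-F^-=O_1(a)$. Hence, by \eqref{eq:EO} and \eqref{eq:apriori},
\begin{equation}\label{eq:second}
\E\big(I_k^2+|I_k|\,|F_{k-1}-F^-|\big)\le C\ep\,\E a^2\le C\ep^2D/n .
\end{equation}

\medskip\noindent\textbf{Summation.} Let $t_0=\ep\sqrt D$ and $\varphi(x)=(x^2+t_0^2)^{1/2}$, so that $|\varphi'|\le1$ and $|\varphi''|\le1/t_0$. Put $U_k=F_k-kK/n$ and $U^-=F^--(k-1)K/n$. Taylor's formula gives
\[
\varphi(U_k)-\varphi(U_{k-1})\le\varphi'(U^-)I_k+\big(|I_k|\,|F_{k-1}-F^-|+I_k^2\big)/t_0 .
\]
Since $U^-$ is fixed, the first term on the right has mean at most $\E|\E_\circ I_k|$. Summing over $k$ and using \eqref{eq:drift} and \eqref{eq:second},
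\[
\E|F_n-K|\le\E\varphi(U_n)\le\E\varphi(F_0)+C(\ep\sqrt D+\ep^2D).
\]
As $\varphi(F_0)\le t_0+C\ep^2D$, this proves \eqref{eq:m1}. Summing the second bound in \eqref{eq:drift} gives, in addition,
\begin{equation}\label{eq:meanF}
|\E F_n-K|\le C\ep^2D .
\end{equation}

\subsection{Treatment of the Laplace formula}
We first bound the truncation term. Expanding the exponential shows that
\begin{equation}\label{eq:mgf}
\E\xi=0\ \text{ and }\ \E e^{|\xi|/A'}\le2\quad\text{imply}\quad\E e^{\lambda\xi}\le e^{(A'\lambda)^2}\ \text{ for }|\lambda|\le1/A' .
\end{equation}
Thus $\E e^{\lambda a'S}\le e^{A^2\lambda^2}$ for unit vectors $a$ and $|\lambda|\le\sqrt n/A$. In particular $\E\|S\|^4\le Cd^2$. Chernoff's bound over a $1/2$-net of the sphere gives $\Pb(\|S\|>\varrho/2)\le5^de^{-\varrho^2/(64A^2)}$ when $\varrho\le\sqrt n$. The same bound holds for $N\sim\mathcal N_d(0,I_d)$. Choose $R_0$ so that
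\begin{equation}\label{eq:tail}
\Pb(\|S\|>\varrho/2)\le n^{-10},\qquad\Pb(\|N\|>\varrho/2)\le n^{-10}.
\end{equation}
Then $|\log\alpha(S)|\le2n^{-10}$ if $\|S\|\le\varrho/2$. For every $w$, the symmetry of $\B$ gives $\alpha(w)\ge\alpha(0)e^{-\|w\|^2/2}$. By the Cauchy--Schwarz inequality and $\E\|S\|^8\le Cd^4$,
\begin{equation}\label{eq:alpha}
\E\{\log\alpha(S)\}^2\le4n^{-20}+Cd^2n^{-5}\le Cn^{-2}.
\end{equation}
Since $\ep^2D\ge1/n$, it suffices by \eqref{eq:exact} to prove \eqref{eq:m2} with $\log q_S(e^{G_n})$ in place of $\log\Z^*-\Lambda$.

For the mean, write $\log q_S(e^{G_n})=F_n+q_S(m)+\sum_kq_S(r_k)$. Single out $Y_k$ and let $q=q_{S-s_k}$. Lemma \ref{lem:tilt} gives $q_S(r_k)=q(r)+\cov_q(r,X)+O_\ep(h^3)$. By \eqref{eq:Psi} and Lemma \ref{lem:first}(d),
\[
\Big|\sum_k\E q_S(r_k)-n\E\{\Psi_1(q_S)-\Psi_0(q_S)\}\Big|\le C(n\ep h^3+\ep^2)\le C\ep^2D .
\]
Together with \eqref{eq:Kb2} and \eqref{eq:meanF}, this proves the first bound in \eqref{eq:m2}.

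For the variance we use the Efron--Stein inequality \citep[Theorem 3.1]{BLM13}. It states that $\var(U)\le\sum_k\E(U-U^{(k)})^2$ whenever $U^{(k)}$ is a function of the observations other than $Y_k$. With $q$ as above, now let $G=G_n-r_k$ and $\nu=q^G$. By Lemma \ref{lem:tilt} and \eqref{eq:couple},
\[
\log q_S(e^{G_n})-\log q(e^G)=\log\nu(e^{X+r})-\log q(e^X)=O_1\{\omega(\nu,q)/\sqrt n+h^2\}+O_\ep(h).
\]
By Lemma \ref{lem:first}(b), the second moment of this quantity is at most $C\ep D/n$. This proves the second bound in \eqref{eq:m2}.

Finally, $\log\Z-\log\Z^*=-\log\gamma(B^*)$ lies between $0$ and $-\log(1-\eta)$ on the event in Assumption \ref{a:con}. Markov's inequality applied to \eqref{eq:m1} and \eqref{eq:m2} gives \eqref{eq:p1} and \eqref{eq:p2}. \qed

\section{Posterior concentration for concave log-likelihoods}\label{app:con}
Concavity turns pointwise control of a random function into uniform control; see \citet{Pol91}. The following volume argument is a quantitative version of that idea.

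\begin{theorem}\label{thm:con}
Suppose Assumptions \ref{a:det}--\ref{a:pri} hold, $\ell$ is almost surely concave, and $\log\{\pi(\theta_u)/\pi(\theta^*)\}\le\sqrt D\|u\|$ whenever $\theta_u\in\Theta$. If $R$ exceeds a constant depending only on $A$, and $RD\le n$, then Assumption \ref{a:con} holds with $\eta=\delta=1/n$.
\end{theorem}

\begin{proof}
Write $l(u)=\ell(\theta_u,\theta^*)$. Let $a_0=10^{-4}$, and take $R\ge a_0^{-2}$, so that $\sqrt D\le a_0\varrho$. Call $u\in\B$ \emph{bad} if $|l(u)+\|u\|^2/2|>2a_0\varrho^2$, and \emph{good} otherwise. By Assumption \ref{a:det}, a bad point has $|l(u)-\E l(u)|>a_0\varrho^2$. The summands of $l(u)-\E l(u)$ satisfy \eqref{eq:mgf} with $A'=2A\varrho/\sqrt n$. Chernoff's bound with $\lambda=a_0/(8A^2)$ shows that each $u$ is bad with probability at most $2e^{-2c_0\varrho^2}$, where $c_0=a_0^2/(32A^2)$.

Enlarge $R$ so that $e^{-c_0\varrho^2}\le100^{-d}/(4n)$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/n$ the bad set has volume at most $100^{-d}\,\mathrm{vol}(\B)/4$. We work on this event.

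\medskip\noindent\textbf{The integral outside $\B$.} Suppose $\|u_0\|=\varrho$ and $l(u_0)\ge-\varrho^2/4$. For every good $v$, the point $u=0.99u_0+0.01v$ lies in $\B$ and has $\|u\|\ge0.98\varrho$. By concavity $l(u)\ge-0.26\varrho^2$, so $u$ is bad. Such points fill a volume of at least $100^{-d}\,\mathrm{vol}(\B)/2$, a contradiction. Hence $l<-\varrho^2/4$ on the boundary of $\B$. Since $l(0)=0$, concavity gives $l(u)\le-\varrho\|u\|/4$ outside $\B$. Using the growth condition, $t^{d-1}\le e^{dt}$ and $d\le\varrho^2/30$,
\[
\int_{u\notin\B,\ \theta_u\in\Theta}e^{l(u)}\frac{\pi(\theta_u)}{\pi(\theta^*)}\,du\le\mathrm{vol}(\B)\,d\int_1^\infty t^{d-1}e^{-\varrho^2t/5}\,dt\le\mathrm{vol}(\B)\,e^{-\varrho^2/6}.
\]

\noindent\textbf{The integral over $\B$.} At least half of the ball of radius $\varrho/100$ is good, and there the integrand is at least $e^{-\varrho^2/100}$. So the integral over $\B$ is at least $100^{-d}e^{-\varrho^2/100}\,\mathrm{vol}(\B)/2$. Dividing, $1-\gamma(B^*)\le2\cdot100^de^{-\varrho^2/7}\le1/n$.
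\end{proof}

\section{Proofs for quantile regression}\label{app:qr}
\subsection{Proof of Theorem \ref{thm:qr}}
Since $|g_t|\le1$ and $f_x\le M$, condition (R2) holds with $2M$ in place of $M$. By \S\ref{sec:ver}, Theorem \ref{thm:main} applies with $\ep\le Ch$ and $\eta=\delta=1/n$, and all constants depend only on $M$. Because $D/\sqrt n\le(D^3/n)^{1/4}$, the two probability bounds follow once we show that
\begin{equation}\label{eq:goal}
\E|\Lb-\Lb_0|+|b-b_0|+|K-K_0|\le C(D/\sqrt n+D^2/n).
\end{equation}

\noindent\textbf{Removing the truncation.} Let $\tilde u_j=S+N_j$ for $j=1,2$, with $N_j\sim\mathcal N_d(0,I_d)$ independent of each other and of the data. Take $u_j=\tilde u_j$ if $\tilde u_j\in\B$, and otherwise draw $u_j$ afresh from $q_S$. Then $(u_1,u_2)$ has the law used in \eqref{eq:Kb}. By \eqref{eq:tail}, the two pairs differ with probability at most $4n^{-10}$.

For all $u,v\in\mathbb R^d$ we have
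\[
|\Gamma_j(u,v)|\le C\|u-v\|^2,\qquad|\E\ell_1(u)|\le C\|u\|^2/n,\qquad|\ell_i(u)|\le C\|x_i\|\,\|u\|/\sqrt n .
\]
Hence $m$, $\Gamma_0$, $\Gamma_1$ and $G_n$, evaluated at either pair, have $L^2$ norm at most $Cn^2$. By the Cauchy--Schwarz inequality, replacing $u_j$ by $\tilde u_j$ changes each of them by at most $Cn^{-3}$ in $L^1$.

Now $G_n(u)=\ell(\theta_u,\theta^*)-S'u+\|u\|^2/2+\log\{\pi(\theta_u)/\pi(\theta^*)\}$. Averaging over $N_1$,
\[
\Lambda+\E\{G_n(\tilde u_1)\mid Y_1,\ldots,Y_n\}=\Lb_0+\E\big[\log\{\pi(\theta_{\tilde u_1})/\pi(\theta^*)\}\mid Y_1,\ldots,Y_n\big].
\]
The last term has $L^1$ norm at most $C(d/n)^{1/2}\E\|\tilde u_1\|\le Cd/\sqrt n$. With \eqref{eq:exact} and \eqref{eq:alpha}, this bounds the first term of \eqref{eq:goal}.

\medskip\noindent\textbf{Evaluating the constants.} Let $(x,y)$ be a new observation. Write $\sigma=\sigma_x$, $f=f_x(0)$ and $t_j=x'H^{-1/2}\tilde u_j$. Given $x$, we have $t_j=\zeta+\sigma\xi_j$, where $\xi_1,\xi_2$ are standard normal, $\zeta=x'H^{-1/2}S$, and the three variables are independent. The variable $\zeta$ has variance $\varsigma_x^2\le C\sigma^2$ and fourth moment at most $C\sigma^4$. It is a sum of $n$ independent centered terms whose third absolute moments add up to at most $C\sigma^3/\sqrt n$. By (R1),
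\begin{equation}\label{eq:sig}
n\E\sigma^4+\sqrt n\,\E\sigma^3+\E\|\tilde u_1\|^4/n\le Cd^2/n .
\end{equation}

By \eqref{eq:knight} and Taylor's formula, the likelihood part of $\E m(\tilde u_1)$ is $-n\E\{f_x'(0)t_1^3/6+O(t_1^4)\}$. Since $|\E(t_1^3\mid x)|\le C\sigma^3/\sqrt n$, this is $O(d^2/n)$. The prior part is $O(d/\sqrt n)$, as above.

Let $F_x$ be the distribution function of $f_x$. Then $\E(g_tg_z\mid x)=F_x(t\wedge z)-\tau F_x(t)-\tau F_x(z)+\tau^2$. Expanding $F_x$ at zero gives
\begin{align*}
\E(g_tg_z-g_0^2\mid x)&=f\{(\tfrac12-\tau)(t+z)-\tfrac12|t-z|\}+O(t^2+z^2),\\
\E\{(g_t-g_0)(g_z-g_0)\mid x\}&=\tfrac12f\{|t|+|z|-|t-z|\}+O(t^2+z^2).
\end{align*}
Integrate both $t$ and $z$ from $t_2$ to $t_1$. The squared means that are subtracted in $\Gamma_0(u,v)$ and $\Gamma_1(u,v)$ contribute at most $C(\|u\|^4+\|v\|^4)/n$. By \eqref{eq:sig}, we obtain
\begin{align*}
\E\Gamma_1(\tilde u_1,\tilde u_2)&=n\E\big[f\{(\tfrac12-\tau)(t_1+t_2)(t_1-t_2)^2-\tfrac16|t_1-t_2|^3\}\big]+O(d^2/n),\\
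\E\Gamma_0(\tilde u_1,\tilde u_2)&=n\E\big[f\{\tfrac12(t_1-t_2)(t_1|t_1|-t_2|t_2|)-\tfrac16|t_1-t_2|^3\}\big]+O(d^2/n).
\end{align*}
Given $x$, the sum $t_1+t_2$ is centered and independent of $t_1-t_2\sim\mathcal N(0,2\sigma^2)$, and $\E(|t_1-t_2|^3\mid x)=8\sigma^3/\sqrt\pi$. The first line therefore equals $4b_0+O(d^2/n)$.

For the second line, Gaussian integration by parts gives
\[
\E\{\tfrac12(t_1-t_2)(t_1|t_1|-t_2|t_2|)\mid x\}=2\sigma^2\,\E(|t_1|\mid x).
\]
For $\sigma>0$, the function $z\mapsto\E|z+\sigma\xi_1|$ has third derivative bounded by $C/\sigma^2$. Replace the summands of $\zeta$ one by one with normal variables of the same variance, as in Lindeberg's method. This gives
\[
\E(|t_1|\mid x)=\{2(\sigma^2+\varsigma_x^2)/\pi\}^{1/2}+O(\sigma/\sqrt n).
\]
By \eqref{eq:sig}, the second line equals $4K_0+O(d^2/n)$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{The order of the constants.} By the definition of $H$, $n\E(f\sigma^2)=d$. H\"older's inequality gives $d/n\le\{\E(f\sigma^3)\}^{2/3}M^{1/3}$, so $-b_0\ge c(d^3/n)^{1/2}$. Next, $K_0\ge-b_0$ because $(2\pi)^{-1/2}\ge2/(3\sqrt\pi)$. Lastly, $K_0\le Cn\E\sigma^3\le C(d^3/n)^{1/2}$. \qed

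\subsection{Proof of Corollary \ref{cor:qr}}
Part (iii) and the sufficiency in (i) are immediate from Theorem \ref{thm:qr}. If $d^3/n\to\infty$, then eventually $D=d$, and both error bounds are $o\{(d^3/n)^{1/2}\}$ because $d/n\to0$. This gives (ii).

For the necessity in (i), pass to a subsequence along which $d^3/n$ has a limit in $(0,\infty]$. An infinite limit is covered by (ii). If the limit is finite, then \eqref{eq:m2} and \eqref{eq:goal} show that $\log\Z^*-\Lambda$ is bounded in $L^2$ and has mean $b_0+o(1)$, which stays away from zero. By uniform integrability it cannot tend to zero in probability. The same holds for $\log\Z-\Lambda$, since $\log\Z-\log\Z^*\to0$ in probability. \qed

\section{Some auxiliary results}\label{app:aux}
\subsection{Proof of Lemma \ref{lem:tilt}}
If $T$ is admissible, then $T=O_1(h)$, and $e^{|T|}=O_1(1)$ by Jensen's inequality. For $0\le t\le1$, Jensen's inequality also gives
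\begin{equation}\label{eq:dens}
\frac{d\nu^{tT}}{d\nu}(u)\le e^{tT(u)}\,\nu(e^{-tT})=O_1(1).
\end{equation}
So averaging with respect to $\nu^{tT}$ preserves both kinds of bound. The first two derivatives of $t\mapsto\nu^{tT}(f)$ are the joint cumulants of $(f,T)$ and of $(f,T,T)$ under $\nu^{tT}$. Each is a sum of products of $\nu^{tT}$-averages in which $f$ occurs once and $T$ occurs once or twice, respectively. They are therefore $O_\bullet(ah)$ and $O_\bullet(ah^2)$. The differentiation is justified because $\nu\{(1+|f|)(1+T^2)e^{|T|}\}$ is almost surely finite, by \eqref{eq:EO}. Taylor's formula with integral remainder gives the first assertion.

For the second, write the logarithm as $\int_0^1\nu^{T+tf}(f)\,dt$, and apply the first assertion with the admissible function $T+tf$. \qed

\subsection{Proof of Lemma \ref{lem:shift}}
Let $q=q_w$. For smooth $g$, \eqref{eq:gauss} gives $|\cov_q(f,g)|\le L\{q(\|\nabla g\|^2)\}^{1/2}$. Apply the Riesz representation theorem on the closure of the gradients in $L^2(q;\mathbb R^d)$. It gives a fixed vector field $\xi$ with $q(\|\xi\|^2)\le L^2$ and $\cov_q(f,g)=q(\xi'\nabla g)$ for all smooth $g$. Taking $g=e^X$,
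\[
(q_{w+s}-q_w)(f)=\frac{\cov_q(f,e^X)}{q(e^X)}=q^X(s'\xi).
\]
Now $s'\xi(u)=O_1(\|\xi(u)\|/\sqrt n)$ and $q(\|\xi\|)\le L$, so the first assertion follows from \eqref{eq:dens}.

Let $\Sigma=q(\xi\xi')$. By the Cauchy--Schwarz inequality and \eqref{eq:gauss},
\[
|q^X(s'\xi)|\le(s'\Sigma s)^{1/2}\,\frac{\{q(e^{2X})\}^{1/2}}{q(e^X)}\le(s'\Sigma s)^{1/2}e^{\|s\|^2}.
\]
The quantity $(s'\Sigma s)^{1/2}$ is $(\pi/2)^{1/2}$ times the mean of $|s'\zeta|$ over $\zeta\sim\mathcal N_d(0,\Sigma)$. Here $|s'\zeta|$ is $\|\zeta\|/\sqrt n$ times a member of $\mathcal W$, and the mean of $\|\zeta\|$ is at most $L$. Since $e(\pi/2)^{1/2}\le4$, the second assertion follows. \qed

\subsection{Proof of Lemma \ref{lem:first}}
(a) Let $\bar s=s1_{\|s\|>1}$. Both $\E\|\bar s\|^2$ and $\Pb(\|s\|>1)$ are at most $\E\|s\|^4\le Ch^4$. For a unit vector $a$, $(\E a'\bar s)^2\le\E(a's)^2\,\Pb(\|s\|>1)\le Ch^4/n$. Hence
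\[
\E\|S_{\mathcal J}-S^\circ_{\mathcal J}\|^2\le n\E\|\bar s\|^2+n^2\|\E\bar s\|^2\le Cnh^4\le C\ep D .
\]

(b) Let $\lambda\in\{1,2\}$, $\mathcal I_0\subset\mathcal I$ and $i\in\mathcal I\setminus\mathcal I_0$. Single out $Y_i$, and let $\nu$ be the tilt of $q_{S_{\mathcal J}-s_i}$ by $\lambda r_{\mathcal I_0}$. This measure is fixed. It is almost surely well defined because $\E\int_\B e^{\lambda r_{\mathcal I_0}(u)}du<\infty$. By Lemma \ref{lem:tilt},
\[
\log q(e^{\lambda r_{\mathcal I_0}+\lambda r_i})-\log q(e^{\lambda r_{\mathcal I_0}})=\log\frac{\nu(e^{X+\lambda r})}{\nu(e^X)}=\lambda\nu(r)+O_\ep(h^2).
\]
The mean of this is at most $C\ep h^2$ in absolute value. Adding the elements of $\mathcal I$ one at a time gives $|\E\log q(e^{\lambda r_{\mathcal I}})|\le C\ep D$. Therefore $|\E\log q(e^{\lambda G})|\le(C+2C')\ep D$. By Jensen's inequality $q^G(G)\le\log q^G(e^G)$, so
\[
\KL(q^G\,\|\,q)=q^G(G)-\log q(e^G)\le\log q(e^{2G})-2\log q(e^G).
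\]
Take expectations and apply \eqref{eq:transport}.

(c) Let $v_j$ be the largest value of $\E\var_q(r_{\mathcal I})$ over $\mathcal I\subseteq\mathcal J$ with $|\mathcal J|\le j$, so that $v_0=0$. For such a pair,
\[
\var_q(r_{\mathcal I})=\sum_{i\in\mathcal I}\{\var_q(r_i)+\cov_q(r_i,r_{\mathcal I\setminus\{i\}})\}.
\]
Single out $Y_i$. Put $q^-=q_{S_{\mathcal J}-s_i}$, so that $q=(q^-)^X$, and let $\lambda=dq/dq^-$. By \eqref{eq:dens}, $\var_q(r)=O_\ep(h^2)$ and $q(r)=O_\ep(h)$. Let $f$ be $r_{\mathcal I\setminus\{i\}}$ minus its $q^-$-mean, which is a fixed function. The covariance above equals $q^-(fg)$, where $g=\{r-q(r)\}\lambda$. We have
\[
g(u)-g(v)=\{r(u)-r(v)\}+\{r(u)-r(v)\}\{\lambda(u)-1\}+\{r(v)-q(r)\}\{\lambda(u)-\lambda(v)\}.
\]
Also,
\[
|\lambda(u)-\lambda(v)|\le|X(u)-X(v)|\,\{\lambda(u)+\lambda(v)\}=O_1(\|u-v\|/\sqrt n).
\]
Averaging over $v\sim q^-$ gives $\lambda(u)-1=O_1(h)$. So the last two terms of $g(u)-g(v)$ are $O_\ep(h\|u-v\|/\sqrt n)$, while the first has mean zero. Thus $\E_\circ g$ is Lipschitz with constant $C\ep h/\sqrt n=C\ep\sqrt D/n$. By \eqref{eq:gauss},
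\[
|\E_\circ q^-(fg)|=|\cov_{q^-}(f,\E_\circ g)|\le\frac{C\ep\sqrt D}n\,\{\var_{q^-}(r_{\mathcal I\setminus\{i\}})\}^{1/2}.
\]
Summing over $i$ gives $v_j\le C\ep D+C\ep(Dv_{j-1})^{1/2}\le C_1\ep D+v_{j-1}/2$ for a constant $C_1$. By induction, $v_j\le2C_1\ep D$.

(d) Single out $Y_k$ and let $w=S-s_k$. Apply \eqref{eq:quad} with $\nu=q_S$ and $z=w$, noting that $\omega(q_S,q_w)\le\|s\|$. Then apply Lemma \ref{lem:shift} to $n\psi_{j,w}$. This gives
\[
n\Psi_j(q_S)-n\Psi_j(q_w)=(q_{w+s}-q_w)(n\psi_{j,w})+O_1(\ep h^2)=O_1(\ep h).
\]
This difference has $L^2$ norm at most $C\ep h\le C\ep^2$, which proves the claim about the mean. The Efron--Stein inequality gives $\var\{n\Psi_j(q_S)\}\le Cn\ep^2h^2=C\ep^2D$. The claim about the $L^2$ norm follows from the triangle inequality. \qed

\end{document}
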